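# Travel of Opinions in the Nash Equilibrium of a Dynamic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic game of Niazi, Özgüler and Yıldız, each member of a directed social network steers an opinion in $[0,1]$ and pays for disagreement, for leaving its initial view, and for changing quickly. We ask how far an opinion travels in the open-loop Nash equilibrium, counting all movement back and forth. Among $n$ members the travel is at most $3n$. In a strongly connected network, a member of social power $\mu_i$ travels at most $3\log(e/\mu_i)$. Both bounds hold for all weights, stubbornness parameters and durations, and for $\mu_i\le 1/2$ the smaller of the two has the optimal order. Over balanced networks with $n\ge2$, the worst-case mean travel of the $m$ most mobile members has order $\sqrt{\log(en)\log(en/m)}$ for every $1\le m\le n$. This is $\log n$ for one member and $\sqrt{\log n}$ for the population. Under myopic averaging, the mean travel in a balanced network can grow linearly in $n$.

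## I. Introduction

A voter who is won over by each camp in turn, and a juror who changes sides twice before the verdict, have moved much farther than their final opinions reveal. Models of opinion formation mostly address the final opinions and the time needed to reach them. In some models agents average their neighbors' current views [2], or respond to them in a static game [3], [4]. In others, agents plan a whole path. The game of Niazi, Özgüler and Yıldız [1] is of the second kind. It has since been extended to several issues [5], [6] and to noisy opinions [7].

We study the *travel* of an opinion in that game, meaning its total variation in time. In the two networks solved explicitly in [1], every opinion moves monotonically, so its travel is at most one. In a general network, an agent with perfect foresight may knowingly follow one group and later retrace its steps to follow another. How much of this can an equilibrium contain, and who does it? To our knowledge, these questions have not been raised.

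The answer is governed by social power, the weight of an agent's initial opinion in a consensus of non-stubborn agents. In a strongly connected network, only an agent of exponentially small power can travel far. We also bound the mean travel of every group, and show that the bound has the optimal order for balanced networks at every group size.

The closest earlier bounds concern other quantities. Gupta, Balakrishnan and Ramdas [8] show that the Euclidean length of a convex quadratic gradient flow in $\mathbb R^n$ is $O(\sqrt n)$ times the distance between its endpoints. For undirected networks, their bound and (8) below give travel $O(n)$ for one agent and $O(\sqrt n)$ on average, uniformly in the weights. We replace these by the optimal $O(\log n)$ and $O(\sqrt{\log n})$. Chazelle's $s$-energy [9] controls the motion of time-varying averaging systems, but depends on a lower bound for the weights. Le Merdy and Xu [10] prove dimension-free $r$-variation inequalities for analytic semigroups of positive contractions when $r>2$. Travel is the case $r=1$, where a loss in $n$ is unavoidable. For bounded martingales, the largest expected travel in a given number of steps was studied by Mertens and Zamir [11], and our lower bound for groups adapts that setting.

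Section II describes the game and compares it with a family of static games. Section III gives the bounds for one agent and for a group. Section IV contains examples and Section V concludes. Proofs are in the Appendix.

## II. The Game and a Static Companion

Let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ gives weight $w_{ij}\ge0$ to agent $j\ne i$, and $w_{ii}=0$. It has stubbornness $k_i\ge0$, an initial opinion $x_0^i\in[0,1]$ and an anchor $c^i\in[0,1]$. Given a duration $T>0$, it chooses $u^i=\dot x^i\in L^2[0,T]$ to minimize

$$
J^i=\frac12\int_0^T\Big(\sum_j w_{ij}(x^i-x^j)^2+k_i(x^i-c^i)^2+(u^i)^2\Big)dt. \tag{1}
$$

The game of [1] is the case $\mathbf c=\mathbf x_0$. General anchors will let us treat leaders. Equilibrium always means open-loop Nash equilibrium.

Define the Laplacian $L$ by $(L\mathbf x)_i=\sum_jw_{ij}(x^i-x^j)$, and put $K=\operatorname{diag}(k_1,\dots,k_n)$ and $W=L+K$. Inequalities between vectors or matrices are entrywise, and $\log$ is the natural logarithm. The next lemma is essentially Proposition 1 of [1], without its diagonalizability assumption.

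**Lemma 1.** *The game has a unique equilibrium. Its trajectory is the solution of*

$$
\ddot{\mathbf x}=W\mathbf x-K\mathbf c,\qquad \mathbf x(0)=\mathbf x_0,\qquad \dot{\mathbf x}(T)=0. \tag{2}
$$

*It stays in $[0,1]^n$, and $(\mathbf x,\dot{\mathbf x})$ depends continuously on $K$, uniformly on $[0,T]$.*

The **travel** of agent $i$ is

$$
M_i=\int_0^T|\dot x^i(t)|\,dt .
$$

A **power vector** is a probability vector $\mu$ with positive entries and $\mu^\top L=0$. A strongly connected network has exactly one. When $K=0$, equation (2) keeps $\mu^\top\mathbf x(t)$ constant, so a consensus can only form at $\mu^\top\mathbf x_0$. Thus $\mu_i$ is the social power of agent $i$ in the sense of [2].

The network is **balanced** if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. In that case $\mu_i=1/n$ is a power vector. Undirected networks, with $w_{ij}=w_{ji}$, are balanced.

We compare (1) with static games of the type in [3], [4]. For $q>0$, let agent $i$ choose a number $g^i$ to minimize

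$$
\sum_jw_{ij}(g^i-g^j)^2+k_i(g^i-c^i)^2+q(g^i-x_0^i)^2 .
$$

With $Z(q)=(qI+W)^{-1}$, the equilibrium is

$$
\mathbf g(q)=R(q)\mathbf x_0+Q(q)\mathbf c,\qquad R=qZ,\quad Q=ZK. \tag{3}
$$

Since $Z\ge0$ and $W\mathbf 1=K\mathbf 1$, row $i$ of the $n\times2n$ matrix $[R\ \ Q]$ is a probability vector. Call it $G_i(q)$. It lists the influences on agent $i$, and the length of the curve it traces is

$$
\ell_i=\frac12\int_0^\infty\|\partial_qG_i(q)\|_1\,dq .
$$

**Proposition 1.** *Suppose that all $k_j>0$. Then, for every agent $i$:*

*(i) $M_i\le3\ell_i$;*

*(ii) $\ell_i\le n$;*

*(iii) $\ell_i\le\log(e/\mu_i)$ whenever $\mu$ is a power vector.*

## III. Bounds on the Travel of Opinions

The upper bounds in this section hold for all $T>0$, all $k_j\ge0$ and all $\mathbf x_0,\mathbf c\in[0,1]^n$.

### A. Travel of one agent

**Theorem 1.** *The equilibrium has the following properties.*

*(i) In every network, $M_i\le3n$.*

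*(ii) If the network has a power vector $\mu$, then*

$$
M_i\le3\log\frac{e}{\mu_i}. \tag{4}
$$

*(iii) Let $n\ge2$, $p\in(0,1)$, $T>0$ and $\varepsilon>0$. There are a strongly connected network of $n$ agents with $K=0$ and $\mu_1=p$, and initial opinions, such that*

$$
M_1\ge(n-1)\tanh\frac{\log(1/p)}{2(n-1)}-\varepsilon. \tag{5}
$$

*Remark 1.* Since $\tanh y\ge\frac34\min\{y,1\}$ for $y\ge0$, the worst-case travel of an agent of power $p\le1/2$ lies between $3/8$ and $8$ times $\min\{n,\log(1/p)\}$.

*Remark 2.* The main term of (5) tends to $n-1$ as $p\to0$, and to $\frac12\log(1/p)$ as $n\to\infty$. So the constant $3$ cannot be lowered below $1$ in (i), or below $1/2$ in (ii).

*Remark 3.* By (4), an agent who travels a distance $M$ has power at most $e^{1-M/3}$. In a strongly connected network, one observed trajectory therefore limits that agent's power, with no knowledge of the weights or of the other opinions.

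### B. Travel of a group

Theorem 1 leaves open whether all agents can approach their individual bounds at once. For $S\subseteq N$, write $\mu(S)=\sum_{i\in S}\mu_i$. Let $\overline M_m$ be the mean of the $m$ largest among $M_1,\dots,M_n$.

**Theorem 2.** *There is an absolute constant $C$ with the following properties.*

*(i) If the network has a power vector $\mu$, then every nonempty $S\subseteq N$ satisfies*

$$
\frac1{\mu(S)}\sum_{i\in S}\mu_i\,\frac{M_i^2}{\log(e/\mu_i)}\le C\log\frac e{\mu(S)}. \tag{6}
$$

*(ii) In every balanced network and for every $1\le m\le n$,*

$$
\overline M_m\le\sqrt{C\log(en)\log(en/m)} .
$$

*(iii) For all $n\ge2$, $1\le m\le n$ and $T>0$, there are an undirected network of $n$ agents with $K=0$, and initial opinions, such that*

$$
\overline M_m\ge\tfrac1{40}\sqrt{\log(en)\log(en/m)} .
$$

*Remark 4.* Taking $S=N$ in (6) and applying the Cauchy–Schwarz inequality gives

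$$
\sum_i\mu_iM_i\le\sqrt{C(1+H(\mu))},\qquad H(\mu)=-\sum_i\mu_i\log\mu_i .
$$

The entropy of the distribution of power thus controls the power-weighted mean travel.

*Remark 5.* By (ii), at most $en\exp\!\big(-\lambda^2/(C\log(en))\big)$ agents of a balanced network travel a distance $\lambda>0$ or more.

## IV. Some Examples

For $\operatorname{Re}a>0$, write $\gamma_a(t)=\cosh(a(T-t))/\cosh(aT)$.

*A planned reversal.* Let $n=3$, $K=0$, $w_{12}=a^2$ with $a>1$, and $w_{23}=1$, with no other links. For $\mathbf x_0=(0,1,0)^\top$, equation (2) gives

$$
x^1=\frac{a^2}{a^2-1}(\gamma_1-\gamma_a),\qquad x^2=\gamma_1,\qquad x^3=0 .
$$

When $a$ and $T$ are large, agent 1 crosses nearly the whole opinion range and then returns nearly to its starting point.

*Several leaders.* In the game of [1], an agent who listens to nobody never moves. A follower's links to such leaders merge with its stubbornness into one term $\tilde k_i(x^i-\tilde c^i)^2$, up to a constant, with $\tilde c^i\in[0,1]$. The theorems therefore apply to the network of followers alone. If the links among $n$ followers are balanced, each travels at most $3\log(en)$, whatever the number and strength of the leaders.

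*Foresight on a ring.* Let $n\ge3$, $K=0$ and $w_{j,j+1}=1$ with indices modulo $n$, with no other links. This network is balanced. Take $x_0^j=\frac12+\frac12\cos(j\vartheta)$ with $\vartheta=2\pi/n$, and put $\lambda=1-e^{\mathrm i\vartheta}$. Myopic averaging, $\dot{\mathbf y}=-L\mathbf y$ with $\mathbf y(0)=\mathbf x_0$, gives

$$
\dot y^j(t)=-\tfrac12\operatorname{Re}\big(\lambda e^{-\lambda t}e^{\mathrm ij\vartheta}\big).
$$

The mean of $|\cos(\phi+j\vartheta)|$ over $j$ is at least the mean of its square, which is $1/2$. The mean myopic travel over $[0,\infty)$ is therefore at least

$$
\frac{|\lambda|}{4\operatorname{Re}\lambda}=\frac1{4\sin(\pi/n)}\ge\frac n{4\pi}.
$$

In equilibrium, $x^j=\frac12+\frac12\operatorname{Re}(\gamma_ae^{\mathrm ij\vartheta})$ with $a=\sqrt\lambda$. The scalar form of (8) gives $M_j\le|a|/(2\operatorname{Re}a)\le1/\sqrt2$. So the logarithmic bounds depend on foresight and fail for myopic averaging.

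## V. Conclusion

Equilibrium opinions can reverse many times, but in a strongly connected network their travel is at most logarithmic in the inverse of social power. In balanced networks the worst-case order runs from $\log n$ for the most mobile agent to $\sqrt{\log n}$ for the population mean. None of these bounds depends on stubbornness or on the duration of the game.

The best constants remain undetermined. Our lower bounds use weights of very different sizes, so restricted classes of weights may allow better estimates. The proofs also use the linearity of (2), and do not cover feedback strategies or non-quadratic motives.

## Appendix

We use one standard fact repeatedly. Suppose a real matrix $B$ has nonpositive off-diagonal entries and positive row sums. Then its eigenvalues have positive real parts, $\det B>0$, $e^{-sB}\ge0$ for $s\ge0$, and $B^{-1}=\int_0^\infty e^{-sB}ds\ge0$.

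### A1. Proof of Lemma 1

Each $J^i$ is strictly convex in $u^i$. A profile is therefore an equilibrium exactly when it satisfies the Euler–Lagrange equations with a free endpoint, which are (2).

A solution of $\ddot{\mathbf x}=W\mathbf x$ with $\dot{\mathbf x}(T)=0$ satisfies

$$
\mathbf x(0)=\sum_{l\ge0}\frac{T^{2l}W^l}{(2l)!}\,\mathbf x(T).
$$

This matrix has eigenvalues $\cosh(T\sqrt\lambda)$, where $\lambda$ runs over the eigenvalues of $W$. They can vanish only for negative real $\lambda$, which Gershgorin's theorem excludes. Hence (2) is uniquely solvable, with continuous dependence on $K$.

Suppose all $k_j>0$. If the maximum of $x^i(t)$ over $i$ and $t$ exceeded $1$, it would occur at some $t>0$ with $\dot x^i(t)=0$ and $\ddot x^i(t)\le0$. But (2) gives $\ddot x^i(t)\ge k_i(x^i(t)-c^i)>0$ there. The lower bound $0$ follows in the same way, and continuity covers general $K$. ∎

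### A2. Proof of Proposition 1

**(i)** Let $A$ be the principal square root of $W$. Its eigenvalues have positive real parts. Put

$$
P_t=e^{-tA},\qquad \mathbf f=\mathbf x_0-W^{-1}K\mathbf c,\qquad \mathbf v(t)=\dot P_t\mathbf f. \tag{7}
$$

Since $W^{-1}K$ is stochastic, $\mathbf f\in[-1,1]^n$. The solution of (2) is

$$
\mathbf x(t)=W^{-1}K\mathbf c+(P_t+P_{2T-t})(I+P_{2T})^{-1}\mathbf f .
$$

Expanding the inverse in a geometric series gives

$$
\dot{\mathbf x}(t)=\sum_{l\ge0}(-1)^l\big[\mathbf v(2lT+t)-\mathbf v(2(l+1)T-t)\big].
$$

As $t$ runs over $[0,T]$, these arguments cover $[0,\infty)$ once, apart from endpoints. Hence

$$
M_i\le\int_0^\infty|v_i(t)|\,dt. \tag{8}
$$

The Fourier transform of $e^{-|t|A}$ is $2AZ(\xi^2)$. Invert it and integrate by parts twice, using $\partial_qZ=-Z^2$. All boundary terms vanish, and for $t>0$ we get

$$
\begin{aligned}
A^{-1}P_t&=\frac2\pi\int_0^\infty\cos(\xi t)\,Z(\xi^2)\,d\xi
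=\frac4{\pi t}\int_0^\infty\xi\sin(\xi t)\,Z(\xi^2)^2\,d\xi\\
&=\frac{16}{\pi t^3}\int_0^\infty\big(\sin\xi t-\xi t\cos\xi t\big)\,Z(\xi^2)^3\,\xi\,d\xi .
\end{aligned}
$$

Multiplying by $-W$ and setting $q=\xi^2$ yields

$$
\dot P_t=-\int_0^\infty\sqrt q\,\varphi(t\sqrt q)\;qZ(q)^3W\,dq,\qquad
\varphi(\tau)=\frac8\pi\,\frac{\sin\tau-\tau\cos\tau}{\tau^3}. \tag{9}
$$

We have

$$
\varphi(\tau)=\frac4\pi\int_0^1(1-s^2)\cos(\tau s)\,ds,\qquad
\tau\varphi(\tau)=\frac8\pi\int_0^1s\sin(\tau s)\,ds .
$$

The Cauchy–Schwarz inequality and Plancherel's theorem therefore give

$$
\Big(\int_0^\infty|\varphi|\Big)^2\le\frac\pi2\int_0^\infty(1+\tau^2)\varphi^2\,d\tau
=\frac\pi2\Big(\frac{64}{15\pi}+\frac{32}{3\pi}\Big)=\frac{112}{15}<9. \tag{10}
$$

From (3), $\partial_qR=Z^2W$, $\partial_qQ=-Z^2K$, and $W\mathbf g-K\mathbf c=q(\mathbf x_0-\mathbf g)=qZW\mathbf f$. Consequently

$$
qZ^3W\mathbf f=(\partial_qR)\,\mathbf g+(\partial_qQ)\,\mathbf c .
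$$

The entries of $\partial_qG_i$ sum to zero, and $(\mathbf g,\mathbf c)\in[0,1]^{2n}$. So entry $i$ of this vector is at most $\frac12\|\partial_qG_i\|_1$ in absolute value. Apply (9) to $\mathbf f$, take absolute values and integrate over $t$. By (8) and (10), $M_i\le3\ell_i$.

We record a second consequence of (9). Since $qZ^3W=(\partial_qR)R$ and $R$ is substochastic, row $i$ of this matrix has $\ell^1$ norm at most $\|\partial_qG_i\|_1$. Thus

$$
\int_0^\infty\sum_j|(\dot P_t)_{ij}|\,dt\le6\ell_i. \tag{11}
$$

**(ii)** The entries of $\operatorname{adj}(qI+W)$ are polynomials in $q$ with nonnegative coefficients. This is part of the matrix-forest theorem [12], and can be seen directly. An entry of $\operatorname{adj}(W+\operatorname{diag}\delta)$ is affine in each $\delta_j$ and nonnegative for $\delta\ge0$. For $D\subseteq N$, its coefficient of $\prod_{j\in D}\delta_j$ is the limit, as $s\to\infty$, of $s^{-|D|}$ times its value at $\delta=s\mathbf 1_D$. That coefficient is therefore nonnegative.

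It follows that

$$
\det(qI+W)\,G_i(q)=\sum_{l=0}^na_lq^l\,\mathbf b_l
$$

with $a_l\ge0$ and probability vectors $\mathbf b_l$. Summing entries gives $\det(qI+W)=\sum_la_lq^l$, so $a_n=1$. Define $\Phi_l(q)=\sum_{j\ge l}a_jq^j\big/\sum_ja_jq^j\in(0,1]$. It is nondecreasing, because

$$
\frac1{\Phi_l(q)}-1=\frac{\sum_{j<l}a_jq^{j-l}}{\sum_{j\ge l}a_jq^{j-l}}
$$

is nonincreasing. Now $G_i=\mathbf b_0+\sum_{l=1}^n\Phi_l\,(\mathbf b_l-\mathbf b_{l-1})$, and each summand contributes at most $1$ to $\ell_i$.

**(iii)** Let $\rho(q)$ be row $i$ of $R(q)$ divided by $R_{ii}(q)>0$. This is a discounted form of the classical occupation measure of an excursion from state $i$.

Let $\hat W$ be $W$ without row and column $i$. Let $\hat\rho$, $\hat\mu$ and $\hat w$ be the rows $\rho$, $\mu^\top$ and $(w_{ij})_j$ without entry $i$. The columns $j\ne i$ of the relations $R(qI+W)=qI$ and $\mu^\top(qI+W)\ge0$ read

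$$
\hat\rho\,(qI+\hat W)=\hat w,\qquad \hat\mu\,(qI+\hat W)\ge\mu_i\hat w .
$$

Since $(qI+\hat W)^{-1}\ge0$, we obtain

$$
\hat\rho\le\hat\mu/\mu_i,\qquad \partial_q\hat\rho=-\hat\rho\,(qI+\hat W)^{-1}\le0 .
$$

Hence $\beta=\|\rho\|_1$ takes values in $[1,1/\mu_i]$ and satisfies $\|\partial_q\rho\|_1=-\partial_q\beta$.

Put $\alpha=\sum_jR_{ij}=1-\sum_jQ_{ij}\in[0,1]$. Since $\partial_qQ\le0$, row $i$ of $\partial_qQ$ has norm $\partial_q\alpha$. Row $i$ of $R$ is $\alpha\rho/\beta$, whose derivative has norm at most $\partial_q\alpha-2\partial_q\beta/\beta$. Therefore

$$
\tfrac12\|\partial_qG_i\|_1\le\partial_q\alpha-\partial_q\log\beta .
$$

Integration gives $\ell_i\le1+\log(1/\mu_i)$. ∎

### A3. Proof of Theorem 1

For (i) and (ii), apply Proposition 1 with $K+\varepsilon I$ and let $\varepsilon\to0$, using Lemma 1. Power vectors do not depend on $K$.

For the lower bounds we let communities merge on separate time scales. This adapts Neveu's way of obtaining conditional expectations from ergodic averages [13].

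**Lemma 2.** *Let $\mu$ be a positive probability vector and let $T>0$. Let $\mathcal P_0,\dots,\mathcal P_d$ be successively coarser partitions of $N$, from the singletons to $\{N\}$. Let $\Pi_l$ replace each entry of a vector by its $\mu$-weighted mean over its block in $\mathcal P_l$. For every $\mathbf x_0$ and $\varepsilon>0$, there is a strongly connected network with $K=0$ and power vector $\mu$ such that*

$$
M_i\ge\sum_{l=1}^d\big|(\Pi_l\mathbf x_0-\Pi_{l-1}\mathbf x_0)_i\big|-\varepsilon\qquad\text{for all }i .
$$

*The network is undirected if $\mu$ is uniform.*

*Proof.* For $\theta>1$, put $\omega_l=\theta^{2(d-l)+1}/T$ for $1\le l\le d$, and $\omega_{d+1}=0$. Set

$$
L=\sum_{l=1}^d(\omega_l^2-\omega_{l+1}^2)(I-\Pi_l).
$$

This is a Laplacian with all weights positive and $\mu^\top L=0$. It is symmetric when $\mu$ is uniform. On the range of $\Pi_{l-1}-\Pi_l$ it acts as $\omega_l^2$, so

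$$
\mathbf x(t)=\Pi_d\mathbf x_0+\sum_{l=1}^d\gamma_{\omega_l}(t)(\Pi_{l-1}-\Pi_l)\mathbf x_0 .
$$

On $[0,T]$ we have $e^{-\omega t}\le\gamma_\omega(t)\le\min\{1,2e^{-\omega t}\}$. Consider the increasing times $t_j=T\theta^{-2(d-j)}$ for $0\le j\le d$. As $\theta\to\infty$, the product $\omega_lt_j=\theta^{2(j-l)+1}$ tends to infinity if $l\le j$ and to zero if $l>j$. Thus $\mathbf x(t_j)\to\Pi_j\mathbf x_0$. Since $M_i\ge\sum_{j=1}^d|x^i(t_j)-x^i(t_{j-1})|$, a large $\theta$ suffices. ∎

To prove (iii), put $r=p^{-1/(n-1)}$ and define $\mu$ by $\mu_1+\dots+\mu_l=pr^{l-1}$. For $0\le l\le n-1$, let $\mathcal P_l$ consist of $\{1,\dots,l+1\}$ and singletons. Take $x_0^1=1/(r+1)$. For $l\ge2$, take $x_0^l=1$ if $l$ is even and $x_0^l=0$ if $l$ is odd.

The numbers $y_l=(\Pi_l\mathbf x_0)_1$ satisfy

$$
y_l=\frac{y_{l-1}}r+\Big(1-\frac1r\Big)x_0^{l+1},
$$

so they alternate between $1/(r+1)$ and $r/(r+1)$. Each of the $n-1$ steps has size $(r-1)/(r+1)=\tanh(\frac12\log r)$. Lemma 2 gives (5). ∎

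### A4. Proof of Theorem 2

Here $C$ denotes absolute constants that may change from line to line. For (i) we may again assume that all $k_j>0$, and we keep the notation (7).

**Step 1: reduction to a quadratic quantity.** Since $\mathbf v(t)\to0$, we have $|v_i(t)|\le\int_t^\infty|\dot v_i|$. Also $\dot{\mathbf v}(2t)=A^2P_{2t}\mathbf f=\dot P_t\mathbf v(t)$. By (8),

$$
M_i\le\int_0^\infty t|\dot v_i(t)|\,dt\le4\int_0^\infty\sum_j|(\dot P_t)_{ij}|\;t|v_j(t)|\,dt .
$$

The Cauchy–Schwarz inequality, (11) and Proposition 1(iii) give

$$
M_i^2\le96\log(e/\mu_i)\,\mathcal E_i,\qquad
\mathcal E_i=\int_0^\infty\sum_j|(\dot P_t)_{ij}|\;t^2v_j(t)^2\,dt .
$$

With $p=\mu(S)$, it remains to prove

$$
\sum_{i\in S}\mu_i\mathcal E_i\le Cp\log(e/p). \tag{12}
$$

**Step 2: an estimate on the real line.** Let $\eta(s)=(4\pi)^{-1/2}s^{-3/2}e^{-1/(4s)}$ for $s>0$, and $\eta(s)=0$ otherwise. Bochner's subordination formula states that $\int_0^\infty\eta(s)e^{-\lambda s}ds=e^{-\sqrt\lambda}$ for $\operatorname{Re}\lambda\ge0$. Apply it to $t^2W$ and differentiate in $t$. This gives

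$$
t\dot P_t=\int_0^\infty\kappa_{t^2}(s)\,e^{-sW}ds,\qquad
\kappa(s)=-2\frac{d}{ds}\big(s\eta(s)\big),\quad \kappa_y(s)=\frac1y\kappa\Big(\frac sy\Big). \tag{13}
$$

The function $s\eta(s)$ rises to $(2\pi e)^{-1/2}$ and then falls to zero. The Laplace transform of $\kappa$ is $-\sqrt\lambda\,e^{-\sqrt\lambda}$. Hence

$$
\|\kappa\|_1=\frac4{\sqrt{2\pi e}}<1,\qquad |\kappa(s)|\le C(1+|s|)^{-3/2},\qquad |\hat\kappa(\xi)|^2=|\xi|e^{-\sqrt{2|\xi|}}, \tag{14}
$$

where $\hat\kappa$ is the Fourier transform. For measurable $F:\mathbb R\to[-1,1]$ and $h:\mathbb R\to[0,1]$, define

$$
U(s,y)=\int_0^\infty\kappa_y(r)F(s+r)\,dr,\qquad V(s,y)=\int_0^\infty|\kappa_y(r)|\,h(s-r)\,dr .
$$

Both are bounded by $1$ in absolute value. The next lemma is a standard Carleson measure argument [14, Chs. II and IV], which we give in full.

**Lemma 3.** *If $F$ and $h$ vanish outside $[-B,B]$, then for every $p\in(0,1]$,*

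$$
\int_0^\infty\!\!\int_{\mathbb R}VU^2\,\frac{ds\,dy}y\le2Bp+C\log(1/p)\int_{\mathbb R}h .
$$

*Proof.* Let $d\nu=U^2\,ds\,dy/y$. By (14), for $\xi\ne0$,

$$
\int_0^\infty|\hat\kappa(y\xi)|^2\,\frac{dy}y=\int_0^\infty e^{-\sqrt{2\tau}}\,d\tau=1 .
$$

By Plancherel's theorem, $\nu$ has total mass $\int F^2\le2B$.

Let $\Delta$ be a bounded interval and $3\Delta$ its concentric triple. Split $F$ into its parts inside and outside $3\Delta$. The first part has squared $L^2$ norm at most $3|\Delta|$, and the preceding identity applies to it. For $s\in\Delta$, the second part contributes at most $\int_{|\Delta|/y}^\infty|\kappa|\le C(y/|\Delta|)^{1/2}$ to $|U(s,y)|$. It follows that

$$
\nu\big(\Delta\times(0,|\Delta|]\big)\le C|\Delta|. \tag{15}
$$

Let $h^*$ be the Hardy–Littlewood maximal function of $h$. If $|s'-s|\le y$, then (14) gives

$$
V(s,y)\le C\int_{\mathbb R}\frac1y\Big(1+\frac{|s'-r|}y\Big)^{-3/2}h(r)\,dr\le C_1h^*(s')
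$$

with an absolute constant $C_1$. So $V(s,y)>\lambda$ forces $[s-y,s+y]$ to lie in the open set $\Omega=\{h^*>\lambda/C_1\}$. In that case $(s,y)\in\Delta\times(0,|\Delta|]$ for a component $\Delta$ of $\Omega$.

The maximal inequality states that $|\Omega|\le C\lambda^{-1}\int h$. Summing (15) over the components gives $\nu\{V>\lambda\}\le C\lambda^{-1}\int h$. Finally, write $\int V\,d\nu=\int_0^1\nu\{V>\lambda\}\,d\lambda$. Use the total mass for $\lambda\le p$ and the last bound for $\lambda>p$. ∎

**Step 3: transfer to the network.** We apply Calderón's transference method [15] to a random walk in which stubbornness acts as a change of sign. Let $(Y_s,\sigma_s)_{s\in\mathbb R}$ be a Markov chain on $N\times\{-1,1\}$. From $(j,\sigma)$ it jumps to $(l,\sigma)$ at rate $w_{jl}$, and to $(j,-\sigma)$ at rate $k_j/2$. Since $\mu^\top L=0$, we can take it stationary, with probability $\mu_j/2$ at $(j,\sigma)$.

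The process $Y$ alone has transition matrices $e^{-rL}$. For any vector $\mathbf z$, the generator of the pair maps the function $\sigma z_j$ to $-\sigma(W\mathbf z)_j$. Writing $\mathcal F_0$ for the history up to time $0$, we get

$$
\mathbb E[\sigma_rz_{Y_r}\mid\mathcal F_0]=\sigma_0(e^{-rW}\mathbf z)_{Y_0},\qquad r\ge0. \tag{16}
$$

Taking coordinate vectors for $\mathbf z$ shows that $0\le e^{-rW}\le e^{-rL}$.

Form $U$ and $V$ from the random functions $F(s)=\sigma_sf_{Y_s}$ and $h(s)=\mathbf 1_S(Y_s)$. By (13) and (16),

$$
\mathbb E[U(0,t^2)\mid\mathcal F_0]=\sigma_0\,t\,v_{Y_0}(t).
$$

The variable $V(0,t^2)$ is nonnegative and $\mathcal F_0$-measurable, and

$$
\mathbb E\big[V(0,t^2)\mathbf 1_{\{Y_0=j\}}\big]
=\sum_{i\in S}\mu_i\int_0^\infty|\kappa_{t^2}(r)|(e^{-rL})_{ij}\,dr
\ge\sum_{i\in S}\mu_i\,t|(\dot P_t)_{ij}| .
$$

Conditional Jensen's inequality, followed by integration against $dt/t=dy/(2y)$ with $y=t^2$, yields

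$$
\sum_{i\in S}\mu_i\mathcal E_i\le\frac12\int_0^\infty\mathbb E\big[V(0,y)U(0,y)^2\big]\frac{dy}y. \tag{17}
$$

Let $U_B$ and $V_B$ be formed from $F$ and $h$ cut off outside $[-B,B]$. Fix $0<y_1<y_2$. Since $\mathbb Eh(s)=p$, Lemma 3 gives

$$
\frac1B\int_{-B/2}^{B/2}\int_{y_1}^{y_2}\mathbb E[V_BU_B^2]\,\frac{dy}y\,ds\le Cp\log(e/p).
$$

On this region, $|U-U_B|$ and $|V-V_B|$ are at most $\int_{B/(2y_2)}^\infty|\kappa|$, which tends to zero as $B\to\infty$. By stationarity, $\mathbb E[V(s,y)U(s,y)^2]$ does not depend on $s$. Let $B\to\infty$, and then let $y_1\to0$ and $y_2\to\infty$. Together with (17), this proves (12) and hence (i).

Part (ii) follows from (i) with $\mu_i=1/n$. Take for $S$ the $m$ agents of largest travel and apply the Cauchy–Schwarz inequality.

**Step 4: the lower bound (iii).** Put

$$
d=\lfloor\log_2n\rfloor,\qquad \zeta=\log_2(2n/m),\qquad b=\big\lceil2\sqrt{d/\zeta}\,\big\rceil .
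$$

Since $\zeta\le d+2\le3d$, we have $2\le b\le4\sqrt{d/\zeta}$.

Let $X_0,\dots,X_d$ be the symmetric random walk that starts at $1/2$, takes steps $\pm1/(2b)$, and is stopped at $0$ and $1$. It is a martingale driven by $d$ independent signs. Label $2^d$ of the agents by the sign sequences, and give each the corresponding value of $X_d$ as its initial opinion. Give the remaining agents the opinion $1/2$.

Take $\mu$ uniform. For $l<d$, let $\mathcal P_l$ group the labelled agents by their first $d-l$ signs and leave the others as singletons. Let $\mathcal P_d=\{N\}$. At a labelled agent, $\Pi_l\mathbf x_0$ equals $X_{d-l}$. So the sum in Lemma 2 equals $d/(2b)\ge\sqrt{d\zeta}/8$ whenever $0<X_d<1$.

To count these agents, note that

$$
\mathbb P(0<X_d<1)\ge\mathbb E\sin(\pi X_d)=\cos^d\frac\pi{2b}\ge2^{-2d/b^2}\ge2^{-\zeta/2}.
$$

The middle inequality holds because $-y^{-2}\log\cos y$ increases on $(0,\pi/4]$. The number of such agents is therefore at least

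$$
2^{d-\zeta/2}\ge\frac n2\sqrt{\frac m{2n}}\ge\frac m{\sqrt8}.
$$

Lemma 2 now gives an undirected network with $\overline M_m\ge\sqrt{d\zeta}/(8\sqrt8)-\varepsilon$. We have $d\ge\frac13\log(en)$, $\zeta\ge\log(en/m)$ and $8\sqrt{24}<40$. A sufficiently small $\varepsilon$ proves (iii). ∎
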